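# On the Cost of Delay in Testing Moving Objects

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a one-dimensional environment of $n$ locations, observed for $n$ steps, and the task of testing whether it describes objects that move at unit speed and stop forever when they collide. Goldreich and Ron showed that, with two-sided error, the number of queries need not depend on $n$. For one-sided error, they proved that nonadaptive testers need $\Omega(\sqrt n)$ queries. They asked for the true nonadaptive complexity, and whether a polynomial lower bound holds also for adaptive testers that cannot inspect the past (time-conforming testers).

We answer both questions by a single trade-off. A tester has *delay* $\Delta$ if an answer can affect its queries only $\Delta$ time steps later. For every $1\le\Delta\le n+1$ and every sufficiently small constant proximity parameter, the query complexity of one-sided error testing with delay $\Delta$ is $\Theta(\log n+\sqrt\Delta)$. In particular, it is $\Theta(\sqrt n)$ for nonadaptive testers and $\Theta(\log n)$ for time-conforming ones.

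We also show a limit to the two-sided error result. If each object carries one of two visible colors, then every tester needs $\Omega(\log n)$ queries, and every nonadaptive tester needs $\Omega(\sqrt n)$.

**Keywords:** Property testing, dynamic environments, one-sided error, adaptivity, lower bounds.

## 1 Introduction

An observer of an evolving system cannot go back in time. Goldreich and Ron [GR14] built this restriction into a model of property testing, and showed that it is very costly for certain specially designed evolution rules. They also identified a natural rule for which its cost was unclear: objects move along a line and pile up when they collide.

A tester with one-sided error must find a proof that the rule was violated. If objects vanish instead of piling up, such a proof can be found by a binary search for the moment at which one of them vanished. But binary search goes back in time, and this suggests that an observer who cannot do so may need polynomially many queries.

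We show that the relevant resource is the observer's *reaction time*. An observer who reacts at once loses nothing, up to factors that depend on the proximity parameter, by being unable to inspect the past. An observer who reacts after $\Delta$ steps pays $\Theta(\sqrt\Delta)$ additional queries.

### 1.1 The model

We follow [GR14, Sec. 6.1]. All references to numbered items of that work are to its ECCC version of March 4, 2014.

An *environment* is a function $\mathtt{ENV}:\{0,\dots,n\}\times[n]\to\{-1,0,+1,\perp\}$. The *cell* $(j,i)$ describes location $i$ at time $j$. It is vacant ($\perp$), or holds an object that moves left ($-1$), stands ($0$), or moves right ($+1$).

In each step, a moving object advances by one location if that location is vacant and no other object tries to enter it. Otherwise it stays in place, and its state is $0$ from then on. Objects that move out of $[n]$ disappear. An environment is *legal* if it evolves in this way from an initial configuration in which no two moving objects are adjacent.

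A *tester* is given $n$, a proximity parameter $\epsilon\in(0,1)$, and oracle access to $\mathtt{ENV}$. It must accept every legal environment with probability at least $2/3$. It must reject, with probability at least $2/3$, every environment that is $\epsilon$-*far*, meaning that it differs from each legal one on more than an $\epsilon$ fraction of the cells. The tester has *one-sided error* if it always accepts legal environments. It is *time-conforming* if the times of its successive queries never decrease.

**Definition 1.1** (delay): *A tester has* delay $\Delta\in[n+1]$ *if, for every $j$, the set of cells that it queries at time $j$ is determined by its coins and by the answers to its queries at times at most $j-\Delta$. Its final decision may depend on all answers.*

Testers with delay $1$ are time-conforming, and testers with delay $n+1$ are exactly the nonadaptive ones. Delay limits adaptivity by the clock of the tested object, whereas the notion of Canonne and Gur [CG17] limits the number of rounds.

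### 1.2 Our results

Three results are known for this problem, all from [GR14].

- There is a two-sided error tester with $\mathrm{poly}(1/\epsilon)$ queries (Theorem 6.6 there).
- With one-sided error, nonadaptive testers need $\Omega(\sqrt n)$ queries, and hence all testers need $\Omega(\log n)$ (Theorem 6.7 there).
- A one-sided error tester that is *not* time-conforming can manage with $\mathrm{poly}(\epsilon^{-1}\log n)$ queries (outlined in Section 6.1.2 there).

Open Problem 6.9 of that work asks whether the time-conforming one-sided complexity is polynomial, polylogarithmic, or in between. The paragraph preceding it asks for the nonadaptive complexity. Later work treats other rules, such as threshold rules [NR21] and spreading in networks [MY23]. We know of no progress on these two questions, nor of an earlier $o(n)$-query upper bound for either.

Our first result extends the nonadaptive lower bound to every delay.

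**Theorem 1.2** (the lower bound): *For every $\epsilon\le1/300$, all sufficiently large $n$, and every $\Delta\in[n+1]$, any one-sided error tester with delay $\Delta$ makes $\Omega(\log n+\sqrt\Delta)$ queries.*

As in [GR14], the hard environments contain objects that vanish on reaching a pile. We let the number of vanishing objects be chosen afresh every $\Theta(\Delta)$ steps, so that the edge of the pile is never where a slow observer can predict it. The case $\Delta=n+1$ gives a short proof of their Theorem 6.7.

Our main result is that Theorem 1.2 cannot be improved for any delay.

**Theorem 1.3** (a matching tester): *For every $n$, $\epsilon$ and $\Delta\in[n+1]$, there is a one-sided error tester with delay $\Delta$ that makes $\mathrm{poly}(1/\epsilon)\cdot(\log n+\sqrt\Delta)$ queries.*

Theorem 1.3 concerns query complexity only. For every constant $\epsilon\le1/300$, we obtain the following bounds on one-sided error testing.

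| Type of tester | Known from [GR14] | This work |
|---|---|---|
| unrestricted | between $\Omega(\log n)$ and $\mathrm{poly}(\log n)$ | $\Theta(\log n)$ |
| time-conforming | between $\Omega(\log n)$ and $O(n)$ | $\Theta(\log n)$ |
| delay $\Delta$ | not considered | $\Theta(\log n+\sqrt\Delta)$ |
| nonadaptive | between $\Omega(\sqrt n)$ and $O(n)$ | $\Theta(\sqrt n)$ |

The tester replaces binary search on one trajectory by a *relay* of trajectories. If one trajectory runs $d$ locations ahead of another, then it reaches the pile roughly between $d/2$ and $d$ steps earlier. Hence a rough measurement on the first tells us, in advance, when to make a finer measurement on the second. Once the remaining uncertainty is about $\Delta$, the tester stops refining. It counts the objects on about $\sqrt\Delta$ trajectories, and compares the count with the growth of the pile.

This last comparison resembles [GR14, Rem. 6.8], which detects one particular family of illegal environments. To handle all of them, we must find piles that may be too small to be hit by sampling. We must also show that locally correct counts add up to a globally correct count. For the latter we check consistency along search paths, following an idea from the sortedness tester of Ergün et al. [EKKRV00]. (Search for a target of bounded speed has also been studied in combinatorial search; see, e.g., [LD21].)

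Our last result concerns two-sided error. In a *colored* environment, each object has one of two colors. The color is visible, never changes, and does not affect the motion.

**Theorem 1.4** (colored objects): *For every $\epsilon\le10^{-4}$, testing colored environments requires $\Omega(\log n)$ queries, and doing so nonadaptively requires $\Omega(\sqrt n)$ queries. Both bounds hold for two-sided error.*

The proof hides the alignment of two strings. This is a familiar source of lower bounds for context-free languages [AKNS00, FMS18, JPR26].

### 1.3 Organization

Section 2 describes legal environments. Theorems 1.2, 1.3 and 1.4 are proved in Sections 3, 4 and 5, respectively. The proofs do not rely on any result of [GR14].

## 2 The structure of legal environments

We let legal environments evolve on all of $\mathbb Z$, with the locations outside $[n]$ initially vacant. This does not affect the cells inside $[n]$. An object is named by its initial location, and is called a *right-mover* if its initial state is $+1$. Objects never change their order.

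*Diagonal* $s$ consists of the cells $(j,s+j)$. Only the object $s$ can produce the value $+1$ on it. We discuss right-movers throughout; left-movers are treated in the mirror image $i\mapsto n+1-i$.

A *convoy* is a set $A$ of right-movers that are consecutive in the order of all objects. Its *head* $v$ is the final location of $\max A$, where $v=\infty$ if this object never stops. For every integer $s$, define

$$e(s)=v-|A\cap(s,\infty)|\qquad\text{and}\qquad F(s)=e(s)+1-s. \tag{1}$$

Thus $F(s)$ is the time at which diagonal $s$ meets the pile.

**Fact 2.1** (convoys): *Each $a\in A$ ends at location $e(a)$. For $i\le v$ and $s=i-j$, the objects of $A$ give the cell $(j,i)$ the value*

$$\begin{cases}0&\text{if } i>e(s),\\ +1&\text{if } i\le e(s)\text{ and } s\in A,\\ \perp&\text{otherwise.}\end{cases} \tag{2}$$

*If $v$ is finite, then for all $s$ and $d\ge1$,*

$$(d-1)/2\ \le\ F(s)-F(s+d)\ \le\ d. \tag{3}$$

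**Proof:** Let $a<a'$ be consecutive in $A$. While both move, their distance is at least $2$, so $a$ is not obstructed. After $a'$ stops, $a$ continues up to the adjacent location. This proves the first assertion.

Object $a$ is moving in cell $(j,i)$ if and only if $a=s$ and $i\le e(a)$. It is standing there if and only if $i=e(a)$ and $a>s$. Since $\{e(a):a\in A,\ a>s\}=(e(s),v]$, we get (2).

Finally, $F(s)-F(s+d)=d-|A\cap(s,s+d]|$, and $A$ has no adjacent elements. ■

Fix an integer $\rho\ge1$, and call an object *long* if it is still moving at time $\rho$. By Fact 2.1, the long objects of a maximal convoy are its leftmost ones. If there are any, they form a convoy $A$. We call $[u,v]$ a *right zone*, where $u=\min A$ and $v$ is the head of $A$. Whenever a zone is under discussion, $A$, $e$ and $F$ refer to this convoy.

**Lemma 2.2** (zones): *Let $E$ be a legal environment, and let $j\ge\rho$.*

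1. *The right and left zones are pairwise disjoint. At most two are infinite. Each finite zone lies in $[n]$ and has more than $\rho$ locations.*
2. *If $i$ lies in no zone, then $E(j,i)=E(\rho,i)\in\{0,\perp\}$.*
3. *If $i$ lies in a right zone $[u,v]$, then $E(j,i)$ is given by (2). Moreover, $A\subseteq[u,v-\rho]$, and an element $s$ of this interval is in $A$ if and only if $E(\rho,s+\rho)=+1$.*

**Proof:** Between two maximal convoys of right-movers there is an object that never moves right, and its initial location separates their zones. The same holds for left-movers. Convoys that move apart clearly have disjoint zones. For convoys that move toward each other, disjointness follows because objects keep their order. A convoy can be stopped only inside $[n]$, and a long object visits more than $\rho$ locations. Item 1 follows.

Long objects stay in their zones, and all other objects stand from time $\rho$ on. This gives Item 2.

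For Item 3, we check that at time $j$ the zone contains no object outside $A$. The object preceding $u$, if any, is not a right-mover, so it stays to the left of $u$. If the object following $\max A$ is not a right-mover, then it is always to the right of $v$. If it is a right-mover, then it is not long, so it stands at $v+1$ from time $\rho$ on. Hence (2) applies. The remaining assertions follow because $a+\rho\le e(a)\le v$ for all $a\in A$. ■

## 3 The lower bound

In this section we prove Theorem 1.2. It suffices to prove the bound $\Omega(\sqrt\Delta)$ for sufficiently large $\Delta$. Indeed, as noted in [GR14], the logarithmic bound follows from the nonadaptive one: any $q$-query tester can query its entire decision tree, which has fewer than $4^q$ cells.

**The hard environments.** Let
$$m=\lfloor\Delta/20\rfloor,\qquad \beta=\lfloor n/(5m)\rfloor\ge3,\qquad M=\beta m\in[n/10,n/5].$$
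Set $v=\lfloor3n/4\rfloor-1$ and $c_k=\lfloor n/2\rfloor-2km$. For $k\in[\beta]$, *block* $k$ consists of the $m$ locations $c_{k-1}-2,\ c_{k-1}-4,\dots,c_k$.

Choose $r_1,\dots,r_{\beta-1}$ independently and uniformly in $\{0,\dots,\lfloor m/2\rfloor\}$. For $k<\beta$, the $r_k$ rightmost locations of block $k$ are *real*, and the others are *ghosts*. All locations of block $\beta$ are real. Let $A$ be the set of real locations and $G$ the set of ghosts. Note that $|A|\le M/2+m/2\le 2M/3$.

Define $e$ from $A$ and $v$ by (1). For $i>v+1$, let $\mathtt{ENV}(j,i)=\perp$. For $i\le v+1$, define $\mathtt{ENV}(j,i)$ by (2), with the condition $s\in A$ replaced by $s\in A\cup G$. Thus an object stands at $v+1$, the real objects pile up behind it, and the ghosts vanish when they reach the pile.

**Claim 3.1** (distance): *Each of these environments is $(1/300)$-far.*

**Proof:** On each diagonal in $A\cup G$, the environment has the value $+1$ in at least $n/4$ cells. It also has the value $\perp$ in the at least $n/4$ cells of that diagonal that lie beyond location $v+1$. Hence a legal environment $E$ differs from $\mathtt{ENV}$ in at least $n/4$ cells of this diagonal, unless the diagonal carries a right-mover of $E$ that eventually stops.

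If at least $M/6$ of these diagonals carry no such object, we have $Mn/24$ differences. Otherwise $E$ has at least $5M/6$ objects inside $[n]$ at all times. At each of the at least $n/4$ times $j\ge v+1$, the environment $\mathtt{ENV}$ has at most $2M/3+1$ objects. In both cases the number of differences is at least $(M/6-1)n/4$, which exceeds $n(n+1)/300$ for large $n$. ■

Consider a one-sided error tester with delay $\Delta$ that makes at most $q$ queries, and fix its coins. We may assume that $q\le m/2$. Let $g=\max G$. Call a cell $(j,i)$ on diagonal $s$ *critical* if
$$c_\beta\le s<g\qquad\text{and}\qquad e(s)-q<i\le e(s).$$

**Claim 3.2** (explaining the answers): *If no critical cell is queried, then some legal environment agrees with all answers.*

**Proof:** Let $G'$ be the set of ghosts whose diagonals were queried, so that $|G'|\le q$. Choose a set $D$ of $|G'|$ locations in block $\beta$ whose diagonals were not queried. Consider the legal environment with right-movers $A^*=(A\cup G')\setminus D$ and a standing object at $v+1$. Its function (1) is
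$$e^*(s)=e(s)-|G'\cap(s,\infty)|+|D\cap(s,\infty)|.$$
Since $D$ lies to the left of $G'$, we have $e(s)-q\le e^*(s)\le e(s)$. Furthermore, $e^*(s)=e(s)$ if $s\ge g$ or $s<c_\beta$.

Hence, at a non-critical cell, $i>e(s)$ holds if and only if $i>e^*(s)$. A queried diagonal belongs to $A\cup G$ if and only if it belongs to $A^*$. The claim follows from (2). ■

**Claim 3.3** (unpredictability): *The probability that a critical cell is queried is at most $2q^2/m$.*

**Proof:** The function $e(s)-s$ is non-increasing. Let $t_k=e(c_k)-c_k$, and note that $0<t_k-t_{k-1}\le2m$.

For $k<\beta$, the values $r_1,\dots,r_k$ determine $t_k$ and the entire environment up to time $t_k$. Indeed, they determine $e(s)$ for $s\ge c_k$. For $s<c_k$ and $j\le t_k$ we have $s+j\le e(s)$, so the value of the cell depends only on the fixed set $A\cup G$.

Let $Q_0$ be the set of queries at times at most $t_0+\Delta$. For $1\le k\le\beta-2$, let $Q_k$ be the set of queries at times in $(t_{k-1}+\Delta,\ t_k+\Delta]$. By the delay condition, $Q_k$ is determined by $r_1,\dots,r_k$. A critical cell satisfies $j\le e(s)-s\le t_\beta\le t_{\beta-2}+\Delta$, so every critical query lies in one of these sets.

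If a query in $Q_k$ is critical, then its diagonal $s$ lies to the left of all real locations of block $k+1$. For $k=0$, this holds because $s<g$. For $k\ge1$, we have $e(s)-s\ge j>t_{k-1}+\Delta\ge t_{k+1}$, and so $s<c_{k+1}$. In both cases,
$$e(s)=v-r_{k+1}-\bigl|\{a\in A: a>s,\ a\text{ is not in block }k+1\}\bigr|.$$
Once all variables other than $r_{k+1}$ are fixed, at most $q$ values of $r_{k+1}$ make the query critical. This has probability at most $2q/m$. The total probability is therefore at most $\sum_k\mathrm E[|Q_k|]\cdot2q/m\le2q^2/m$. ■

By Claims 3.2 and 3.3, the tester accepts the random environment with probability at least $1-2q^2/m$. By Claim 3.1, this probability is at most $1/3$. Hence $q\ge\sqrt{m/3}$, and Theorem 1.2 follows. ■

## 4 The tester

In this section we prove Theorem 1.3. The tester rejects if and only if no legal environment agrees with its answers. One-sided error is then automatic, and it remains to choose the queries.

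This decision rule also simplifies the analysis. If the tester accepts, then its execution is identical to an execution on some legal environment $E$. Thus our search procedures need to be correct only on legal environments. The main task is to force $E$ to contain about as many moving objects as $\mathtt{ENV}$ appears to contain.

### 4.1 Parameters and basic tools

Let $C$ be a sufficiently large absolute constant. We use the following parameters:

- $\rho=\lceil\epsilon n/10\rceil$ is the threshold that defines zones.
- $\lambda$ is the largest power of two not exceeding $\epsilon^2n/C$, and $N=\lceil n/\lambda\rceil=O(\epsilon^{-2})$.
- $h$ is the largest power of two not exceeding $\sqrt\Delta$.
- $w$ is the smallest power of two that is at least $16hN$.

We may assume that $w\le\lambda\le\rho\le\epsilon n/5$. Otherwise $n=\mathrm{poly}(1/\epsilon)$, and we query all cells. Cells outside the domain are never queried, and are read as $\perp$.

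The objects that appear to be long right-movers are
$$B=\{s\in[n-\rho]:\mathtt{ENV}(\rho,s+\rho)=+1\}.$$
*Inspecting* $s$ means querying the cell $(\rho,s+\rho)$.

**Fact 4.1** (sampling): *Let $Y\subseteq U$ be finite sets of integers, and let $\theta\in(0,1]$ and $\delta\in(0,1/2)$. With probability at least $1-\delta$, a sample of $O(\theta^{-1}\log(1/(\theta\delta)))$ uniform elements of $U$ hits $Y\cap I$ for every interval $I$ that satisfies $|Y\cap I|\ge\theta|U|$.*

**Proof:** Cut $Y$ into consecutive groups of size $\lceil\theta|U|/2\rceil$, ignoring the remainder. Each such interval contains a whole group. Apply a union bound over the at most $2/\theta$ groups. ■

**Searches.** A *probe* declares each pair $(s,j)$ positive or negative, using the cell $(j,s+j)$. To *search* diagonal $s$ in a time window $[\tau,\tau']$ with *step* $g$, we probe all integer times $j$ in the window for which $g$ divides $s+j$. The output is the first positive time, or $\tau'$ if there is none. We use two kinds of windows.

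- A *sweep from* $\tau$ uses the window $[\tau,2n]$.
- A *relay from* $(s',T')$, where $d=s'-s>0$, uses the window $[T'+d/4,\ T'+2d]$.

For a function $F$ as in (3), let $F^g(s)$ be the least $j\ge F(s)$ such that $g$ divides $s+j$.

**Claim 4.2** (relays): *Suppose that $d\ge4$, $g\le d$, and $F(s')\le T'\le F(s')+d/8$. Suppose also that each probed time $j$ is positive exactly when $j\ge F(s)$. Then the relay outputs $F^g(s)$.*

**Proof:** By (3), we have $T'+d/4\le F(s')+3d/8\le F(s)$ and $F^g(s)<F(s')+d+g\le T'+2d$. So the window contains $F^g(s)$. ■

### 4.2 Finding a pile

Our first procedure determines, up to $h$ locations, where a given object $a$ stops. It uses objects ahead of $a$ as scouts, and its probe is positive when the cell does not hold $+1$.

Call $a\in B$ *dense* if $|B\cap[a,a+r)|\ge r/N$ for every $r\in[\lambda]$. At most $2\lambda$ elements of $B$ are not dense, by the usual covering proof of the maximal inequality. Namely, repeatedly take the leftmost uncovered non-dense element, and cover it by an interval that violates the condition. These intervals are disjoint, so together they contain at most $(n+\lambda)/N\le2\lambda$ elements of $B$.

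Let $b=4N$ and $r_k=16\Delta b^k$. Let $L$ be the least $k\ge0$ for which $2Nr_k>\lambda$.

**Procedure Anchor$(a)$.**

1. Inspect $a$. For each *level* $k<L$, inspect $O(N\log N)$ random elements of $I_k=[a+r_k,\ a+2Nr_k)$. If any of them is in $B$, keep one such element as the *scout* of level $k$.
2. Let $a_1<\dots<a_\ell$ be the scouts, and put $a_0=a$ and $d_p=a_p-a_{p-1}$. Diagonal $a_0$ is searched with step $h$, and diagonal $a_p$, for $p\ge1$, with step $\lfloor d_p/8\rfloor$.
3. Sweep $a_\ell$ from time $\rho+\Delta$ (or from time $\rho$, if $L=0$), obtaining $T_\ell$. For $p=\ell-1,\dots,0$, search $a_p$ by a relay from $(a_{p+1},T_{p+1})$, obtaining $T_p$.
4. Output the location $x=a+T_0$.

If $a_p$ has level $k_p$, then

$$8\Delta\le r_{k_p}/2\le d_p\le2Nr_{k_p}. \tag{4}$$

Each relay starts at least $2\Delta$ steps after the time $T_{p+1}$ on which it depends. The choice of scouts is used only from time $\rho+\Delta$ on. Hence the procedure has delay $\Delta$.

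The scouts determine the window lengths and the steps, and so they determine an upper bound on the number of queries. We call this bound the *planned cost*.

**Claim 4.3** (cost of Anchor): *If $a$ is dense, then the expected planned cost is at most $Q=O(N^3(\log n+\sqrt\Delta))$.*

**Proof:** Density gives $|B\cap I_k|\ge2r_k-r_k\ge|I_k|/(2N)$. Thus, with a suitable constant in Step 1, each level independently lacks a scout with probability at most $1/(2b)$.

Put $k_{\ell+1}=L$. The window used for $a_p$ has length $O(N^2r_{k_{p+1}})$, by (4) and because $n\le N\lambda<2N^2r_L$.

The search on $a_0$ therefore costs $O(N^2b^{k_1}\Delta/h)$, and $\mathrm E[b^{k_1}]\le2$. For $p\ge1$, the search on $a_p$ costs $O(N^2b^{k_{p+1}-k_p})$. Conditioned on a given level having a scout, the expectation of this power of $b$ is at most $\sum_{c\ge1}b^c(2b)^{1-c}=2b$. Summing over the $O(\log n)$ levels proves the claim. ■

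**Claim 4.4** (correctness of Anchor): *Let $E$ be a legal environment that agrees with the answers, and let $[u,v]$ be a finite right zone of $E$. If $a\in B$, $a\ge u$ and $F(a)\ge\rho+2\lambda$, then $x$ is the least multiple of $h$ that exceeds $e(a)$.*

**Proof:** The bound on $F(a)$ gives $a+\lambda\le v-\rho$. By Lemma 2.2, all of $a_0,\dots,a_\ell$ are in $A$. So the probe of $(a_p,j)$ is positive exactly when $j\ge F(a_p)$.

By (3), we have $F(a_\ell)\ge\rho+\lambda$. Also, $\Delta\le\lambda$ if $L\ge1$. Hence the sweep starts early enough, and outputs $F^g(a_\ell)$, where $g$ is its step.

The error of each $T_p$ with $p\ge1$ is smaller than its step, which is at most $d_p/8$. By (4), the step used for $a_{p-1}$ is at most $d_p$. Thus Claim 4.2 applies to the relays in turn, and $T_0=F^h(a)$. ■

### 4.3 Tracking the edge of a pile

Fix a location $x$, called an *anchor*. In this subsection, the probe of $(m,j)$ is positive if
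$$m+j\ge x\qquad\text{or}\qquad\mathtt{ENV}(j,m+j)=0.$$
The first condition prevents a search from jumping over a small pile. This probe can be used also on diagonals that carry no object.

The *scales* are the powers of two between $16h$ and $\lambda$. For each scale $r$ and each multiple $m\ge0$ of $r$, define $T_r(m)$ by searching diagonal $m$ with step $r/16$, as follows.

- If $r=\lambda$, use a sweep from $\rho$.
- If $r<\lambda$, use a relay from $(m^+,T_{2r}(m^+))$. Here the *parent* $m^+$ is the least multiple of $2r$ that exceeds $m$, so $m^+-m\in\{r,2r\}$.

Write $T=T_{16h}$. These values depend only on $\mathtt{ENV}$ and $x$, so different executions that need the same value obtain the same result. All of them lie in $[0,2n+4\lambda]$.

For a positive multiple $s$ of $w$, let $D_r(s)=\{r(\lfloor s/r\rfloor+c):c=0,1,2\}$. The parents of the elements of $D_r(s)$ lie in $D_{2r}(s)$. **Procedure Track$(s)$** computes $T_r(m)$ for all scales $r$ and all $m\in D_r(s)$. In particular, it computes $T(s)$. It uses only diagonals in $(s-\lambda,\ s+2\lambda]$.

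**Claim 4.5** (cost of Track): *Track$(s)$ can be performed with delay $\Delta$ and $O(N(\log n+\sqrt\Delta))$ queries. This holds if $x$ is known in advance, and also if $x$ is produced by a concurrent execution of Anchor$(a)$ with $a\ge s+2\lambda$.*

**Proof:** In the concurrent case, the condition $m+j\ge x$ means that $T_0\le j-(a-m)$. Since $m\le a$, it is decided by the answers up to time $j$. So in both cases, the event that a search has output at most $j$ is decided by the answers up to time $j$.

Let $R$ be the least power of two that is at least $8\Delta$. Suppose first that $R\le\lambda$. The sweeps cost $O(N)$ queries. A relay at a scale $r\ge R$ costs $O(1)$ queries, and starts at least $r/4\ge\Delta$ steps after the output of its parent.

Now consider a search at a scale $r<R$, and let $T'$ be the output of its ancestor at scale $R$. Its window lies in $[T'+R/8,\ T'+4R]$. We query this entire range, with step $r/16$, without waiting for the intermediate results. This respects the delay and costs $O(R/r)$ queries. The sum over all these scales is $O(\Delta/h)=O(\sqrt\Delta)$.

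If $R>\lambda$, then $n=O(N\Delta)$. For each search, we query its diagonal throughout the domain, with its own step. This is nonadaptive, and costs $O(n/h)=O(N\sqrt\Delta)$ queries in total. ■

Call $s$ *steady* if $|T_r(m)-T(s)|\le3r$ for all scales $r$ and all $m\in D_r(s)$.

**Claim 4.6** (correctness of Track): *Let $E$ be a legal environment that agrees with the answers, and let $[u,v]$ be a finite right zone of $E$. Suppose that no multiple of $h$ lies in $(v,x)$, and that $y$ satisfies $e(y)<x$ and $F(y)\ge\rho$. If $u\le s\le y-2\lambda$, then $T(s)=F^h(s)$ and $s$ is steady.*

**Proof:** Consider a probed pair $(m,j)$, and let $i=m+j$. Then $0\le m\le y$, $j\ge\rho$, $i\ge u$, and $h$ divides $i$.

If $i\ge x$, then the probe is positive and $i>e(m)$. If $i<x$, then $i\le v$, so the cell is in the domain, and by Lemma 2.2 the probe is positive exactly when $i>e(m)$. In both cases, it is positive exactly when $j\ge F(m)$.

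Since $\rho\le F(m)\le n+1$, the sweeps output $F^{\lambda/16}(m)$. Claim 4.2 now gives $T_r(m)=F^{r/16}(m)$ at every scale. Steadiness follows from (3), because $|m-s|\le2r$. ■

In a legal environment, the edge of the pile advances by one location for each arriving object. Accordingly, we expect the function
$$\varphi(s)=T(s)+s-|B\cap[1,s]|$$
to be nearly constant. A *target* is a multiple of $w$ in $[n]$. A target $s$ is *good* (for $x$) if it is steady and $|\varphi(s+w)-\varphi(s)|\le h$. Let $\Lambda=2N+13$.

The next claim holds for an arbitrary environment. It shows that a large discrepancy cannot be hidden in a few bad targets.

**Claim 4.7** (from local to global): *Let $s_1\le s_2$ be good targets. If at most $\lambda/(\Lambda w)$ of the targets between them are not good, then $|\varphi(s_2)-\varphi(s_1)|\le3\lambda$.*

**Proof:** We first show that steady targets $s<s'$ satisfy

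$$|\varphi(s')-\varphi(s)|\le\Lambda(s'-s). \tag{5}$$

If $s'-s\le\lambda$, let $r$ be the least power of two that is at least $s'-s$. Then $r$ is a scale, and $r\lfloor s'/r\rfloor$ belongs to both $D_r(s)$ and $D_r(s')$. So $|T(s)-T(s')|\le6r\le12(s'-s)$. If $s'-s>\lambda$, then $|T(s)-T(s')|\le2n+4\lambda\le(2N+4)(s'-s)$. The remaining terms of $\varphi$ together change by at most $s'-s$, and (5) follows.

Now sum the changes in $\varphi$ between successive good targets. Pairs at distance $w$ contribute at most $hn/w\le\lambda$ in total. A pair that is separated by $c\ge1$ bad targets contributes at most $\Lambda(c+1)w\le2\Lambda cw$, by (5). Such pairs contribute at most $2\lambda$ in total. ■

### 4.4 The queries of the tester

The following steps run concurrently. Steps 1–3 are also performed on the mirror image of the environment.

1. *Spacing.* For $O(N)$ random $s\in[n]$, inspect $s$ and $s+1$.
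2. *Anchors.* Select a sample $X$ of $O(N\log N)$ random elements of $[n]$, and run Anchor$(a)$ for each $a\in X$. If the planned cost exceeds $100|X|Q$, omit the searches and set the output to $\infty$. The anchors are these outputs, together with all multiples of $\lambda$ in $[n]$.
3. *Local counts.* Independently select a sample $S$ of $O(N^2\log N)$ random targets. For each anchor and each $s\in S$, run Track$(s)$ and Track$(s+w)$, and inspect all of $(s,s+w]$. For an anchor produced by Anchor$(a)$, do so only if $s\le a-3\lambda$.
4. *Random cells.* Select $O(N/\epsilon)$ random cells. For each selected $(j,i)$, query this cell, and query at time $\rho$ the locations $i$, $i\pm(j-\rho)$ and $i\pm(j-\rho-1)$.

By the bound on the planned cost and by Claim 4.5, the tester has delay $\Delta$ and makes $\mathrm{poly}(1/\epsilon)\cdot(\log n+\sqrt\Delta)$ queries.

### 4.5 The analysis

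**What Steps 2 and 3 imply.** These steps force every legal explanation of the answers to have approximately correct counts.

**Lemma 4.8** (counts): *There is an absolute constant $c_0$, independent of $C$, such that for every $\mathtt{ENV}$ the following holds with probability at least $0.97$. For every legal $E$ that agrees with all answers, every finite right zone $[u,v]$ of $E$, and every interval $I\subseteq[u,v-\rho]$,*
$$\bigl|\,|A\cap I|-|B\cap I|\,\bigr|\le c_0\lambda.$$

**Proof:** Each of the following events has probability at least $0.99$.

(a) Every interval that contains at least $\lambda$ dense elements contains a dense element of $X$.

(b) The searches are not omitted for any dense $a\in X$.

(c) Every interval of $\lambda$ locations in $[n]$ contains an element of $S$. Moreover, for each anchor, every interval that contains at least $\lambda/(\Lambda w)$ bad targets contains a bad target from $S$.

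For (a) we use Fact 4.1, and for (b) we use Claim 4.3 and Markov's inequality. For (c), the anchors, and hence the sets of bad targets, do not depend on $S$. So we may apply Fact 4.1 with a union bound over the anchors.

Assume (a)–(c), and fix $E$ and the zone. Let $z$ be the largest integer with $F(z)\ge\rho+2\lambda$. Then $z\le v-\rho$. By (3), we have $F(s)<\rho$ for $s>z+5\lambda$. Since the objects of $A$ are long,

$$A\cap(z+5\lambda,\infty)=\emptyset. \tag{6}$$

We now select two anchors, one suited to $A$ and one suited to $B$.

*The anchor for $A$.* Let $x_1=\lambda\lfloor v/\lambda\rfloor$. Let $y_1$ be the largest $s\in[u,z]$ with $e(s)<x_1$, or $u-1$ if there is none. If $y_1<z$, then $e(y_1+1)\ge x_1>v-\lambda$, so at most $\lambda$ elements of $A$ exceed $y_1$. If $y_1\ge z$, then (6) applies. In both cases, $|A\cap(y_1,\infty)|\le5\lambda$.

*The anchor for $B$.* Let $y_2$ be the largest dense element of $X$ in $[u,z]$, or $u-1$ if there is none. In the former case, let $x_2$ be the output of Anchor$(y_2)$. By (b) and Claim 4.4, it is the least multiple of $h$ that exceeds $e(y_2)$.

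Every element of $X\cap B\cap[u,v-\rho]$ was inspected, and so belongs to $A$. By (6), no such element exceeds $z+5\lambda$. Hence, by (a), the interval $(y_2,v-\rho]$ contains fewer than $\lambda$ dense elements up to $z$, and fewer than $\lambda$ dense elements beyond $z+5\lambda$. Adding the $5\lambda$ locations in between and the non-dense elements, we get $|B\cap(y_2,v-\rho]|\le9\lambda$.

*Comparing the counts.* Let $y=\max(y_1,y_2)$. Both $A$ and $B$ have at most $12\lambda$ elements in $(y-3\lambda,\ v-\rho]$. So it suffices to treat intervals $I\subseteq[u,y-3\lambda]$. In particular, we may assume that $y\ge u$. Let $x$ be the anchor that corresponds to $y$. Then $e(y)<x$, $F(y)\ge\rho$, and no multiple of $h$ lies in $(v,x)$.

For each $s\in S\cap I$, Claim 4.6 applies to both $s$ and $s+w$. Thus $s$ is steady, and

$$0\le T(s')+s'-e(s')-1<h\qquad\text{for } s'\in\{s,s+w\}. \tag{7}$$

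All of $(s,s+w]$ was inspected, so
$$e(s+w)-e(s)=|A\cap(s,s+w]|=|B\cap(s,s+w]|.$$
It follows that $s$ is good. By (c), the interval $I$ contains fewer than $\lambda/(\Lambda w)$ bad targets.

If $S\cap I$ is empty, then $|I|<\lambda$ and we are done. Otherwise, let $s_1$ and $s_2$ be its smallest and largest elements. By (7), the difference $\varphi(s_2)-\varphi(s_1)$ is within $h$ of
$$|A\cap(s_1,s_2]|-|B\cap(s_1,s_2]|.$$
By Claim 4.7, the latter quantity has absolute value at most $3\lambda+h\le4\lambda$. By (c), at most $2\lambda$ locations of $I$ lie outside $(s_1,s_2]$. The lemma follows. ■

**What Step 1 implies.** Suppose that at least $\lambda$ values of $s$ satisfy $\{s,s+1\}\subseteq B$. Then Step 1 finds one of them with probability at least $0.99$, and no legal environment agrees with the answers. So we assume from now on that there are fewer than $\lambda$ such values, and likewise in the mirror image.

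**What Step 4 implies.** We compare $\mathtt{ENV}$ with a small family of legal environments, as in the standard derivation of testing from learning [GGR98].

A *right interval* has the form $[u',v']$, where $u'$ is a multiple of $\lambda$ in $[n+\lambda]$, and $v'\ge u'$ is either a multiple of $\lambda$ in $[n]$ or $\infty$. *Left intervals* are the mirror images of right intervals. A *sketch* is a family of at most $12/\epsilon$ disjoint right and left intervals. There are $2^{O(N)}$ sketches.

For a sketch $\sigma$, define an environment $E_\sigma$ by the following initial configuration.

- In a right interval $[u',v']$, place right-movers at
$$A'=\{s\in B\cap(u',v'-\rho]:s+1\notin B\},$$
and place a standing object at $v'$ if $v'$ is finite. Treat left intervals symmetrically.
- At a location $i$ outside all intervals, place a standing object if and only if $\mathtt{ENV}(\rho,i)=0$.

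No two moving objects are adjacent, so $E_\sigma$ is legal. Its moving objects stay in their intervals. Within a right interval it is given by (2), with $A'$ in place of $A$, and $e'(s)=v'-1-|A'\cap(s,\infty)|$ in place of $e(s)$.

Call a cell $(j,i)$ *exceptional* for $\sigma$ if $j<\rho$, or if one of the following holds for some right interval (or its mirror version holds for some left interval):

- $i$ is within distance $\lambda$ of $u'$ or of $v'$;
- $i-j\in(u'-\lambda,u']$;
- $|i-e'(i-j)|\le(c_0+4)\lambda$.

Each interval accounts for $O(\lambda n)$ exceptional cells. Their total number is at most $\rho n+O(\lambda n/\epsilon)$, which is at most $\epsilon n^2/2$ if $C$ is large enough. Both $E_\sigma$ and its exceptional cells depend only on $\sigma$ and $\mathtt{ENV}$.

Suppose that $\mathtt{ENV}$ is $\epsilon$-far. Then, for every $\sigma$, at least an $\epsilon/2$ fraction of the cells are non-exceptional cells on which $\mathtt{ENV}$ and $E_\sigma$ differ. By a union bound, with probability at least $0.99$, Step 4 selects such a cell for every $\sigma$.

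Assume that this happens, and that the conclusion of Lemma 4.8 holds for both directions of motion. All this has probability greater than $2/3$. The following claim shows that the tester then rejects.

**Claim 4.9** (agreement): *If a legal environment $E$ agrees with all answers, then there is a sketch $\sigma$ such that $E_\sigma$ agrees with $E$ on every non-exceptional cell selected in Step 4.*

**Proof:** Round the finite endpoints of each right zone $[u,v]$ of $E$ inward to multiples of $\lambda$, obtaining $[u',v']$. Do the same for the left zones in the mirror image. By Lemma 2.2, the result is a sketch $\sigma$.

For a finite right zone, $A'$ is obtained from $B\cap[u,v-\rho]$ by deleting at most $3\lambda$ elements. Also, $v-(v'-1)\le\lambda$. So Lemma 4.8 gives

$$|e(s)-e'(s)|\le(c_0+4)\lambda\qquad\text{for all } s. \tag{8}$$

For an infinite zone, $e=e'=\infty$.

Let $(j,i)$ be a selected non-exceptional cell. If $i$ lies in no interval, then it lies in no zone. Hence $E(j,i)=E(\rho,i)=\mathtt{ENV}(\rho,i)\in\{0,\perp\}$, and this value equals $E_\sigma(j,i)$.

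Otherwise, by symmetry, let $i$ lie in a right interval $[u',v']$, and put $s=i-j$. By (8), we have $i>e(s)$ if and only if $i>e'(s)$. In view of (2), it remains to show that $s\in A$ if and only if $s\in A'$.

If $s\le u'-\lambda$, then $s<u$, and $s$ is in neither set. Otherwise $u'<s\le\min(v',n)-\rho$. Step 4 inspected both $s$ and $s+1$. By Lemma 2.2, $s\in A$ if and only if $s\in B$. Moreover, $s\in B$ implies $s+1\notin B$, because $E$ is legal. So $s\in A$ if and only if $s\in A'$. ■

Such an $E$ agrees with $\mathtt{ENV}$ on the selected cells. Thus Claim 4.9 contradicts our assumption about Step 4, and so no such $E$ exists. This completes the proof of Theorem 1.3. ■

## 5 Colored objects

In this section we prove Theorem 1.4. Cells now have seven possible values, so a $q$-query tester yields a nonadaptive tester with fewer than $7^q$ queries. It therefore suffices to prove the nonadaptive bound.

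Let $M=\lfloor n/10\rfloor$, and let $a_p=\lfloor n/2\rfloor-2p$ for $p\in[M]$. Choose $v$ uniformly among the integers in $[0.7n,0.75n]$. Place right-movers at $a_1,\dots,a_M$, and a standing object of color $0$ at $v+1$. Object $a_p$ then stops at $v+1-p$.

Choose independent uniform strings $\chi,\chi'\in\{0,1\}^M$. In the *first distribution*, object $a_p$ has color $\chi_p$ throughout, so the environment is legal. In the *second distribution*, it has color $\chi_p$ while moving and color $\chi'_p$ while standing.

**Claim 5.1** (distance): *With probability $1-o(1)$, an environment from the second distribution is $10^{-4}$-far.*

**Proof:** Suppose that a legal environment $E$ differs from it in at most $10^{-4}n(n+1)$ cells. For large $n$, this number is smaller than $0.01M\cdot0.2n$.

As in Claim 3.1, diagonal $a_p$ contributes at least $0.2n$ differences unless it carries a right-mover of $E$ that has color $\chi_p$ and eventually stops. Hence $E$ has at least $0.99M$ such objects.

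At some time $j>0.75n$, the two environments differ in at most $0.01M$ locations. At that time these objects of $E$ lie inside $[n]$, in their original order. The given environment shows only the object at $v+1$ and the pile, which is colored by $\chi'$. So $\chi$ and $\chi'$ have a common subsequence of length at least $0.98M-1$, and in particular one of length $\ell=\lceil0.97M\rceil$. This has probability at most $\binom M\ell^2 2^{-\ell}=o(1)$. ■

Fix a set of $q$ queries. Conditioned on $v$, the answers have the same distribution in both cases, unless for some $p$ both diagonal $a_p$ and location $v+1-p$ are queried. Each ordered pair of queries causes this for at most one value of $v$. So the two distributions of answers are at statistical distance $O(q^2/n)$. By Claim 5.1, a tester must distinguish them with advantage $1/3-o(1)$. Hence $q=\Omega(\sqrt n)$. ■

## 6 Directions for Further Research

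We did not optimize the dependence on $\epsilon$ in Theorem 1.3, and our bounds match only when $\epsilon$ is constant. In particular, it would be interesting to know whether a time-conforming one-sided error tester can manage with $O(\log n)+\mathrm{poly}(1/\epsilon)$ queries.

For colored objects we proved only lower bounds. Approximate counts do not suffice there, since a single surplus object shifts all subsequent colors in a pile.

**Open Problem 6.1** (delay for colored objects): *What is the query complexity of testing colored environments with delay $\Delta$? Does it depend on whether the error is one-sided or two-sided?*

## References

[AKNS00] N. Alon, M. Krivelevich, I. Newman, and M. Szegedy. Regular languages are testable with a constant number of queries. *SIAM Journal on Computing*, 30(6):1842–1862, 2000.

[CG17] C. Canonne and T. Gur. An adaptivity hierarchy theorem for property testing. arXiv:1702.05678, 2017.

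[EKKRV00] F. Ergün, S. Kannan, R. Kumar, R. Rubinfeld, and M. Viswanathan. Spot-checkers. *Journal of Computer and System Sciences*, 60(3):717–751, 2000.

[FMS18] E. Fischer, F. Magniez, and T. Starikovskaya. Improved bounds for testing Dyck languages. In *Proceedings of SODA*, 2018.

[GGR98] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 45(4):653–750, 1998.

[GR14] O. Goldreich and D. Ron. On learning and testing dynamic environments. ECCC, TR14-029, 2014. Journal version in *Journal of the ACM*, 2017.

[JPR26] T. Jackman, D. Palit, and S. Raskhodnikova. Query complexity of testing structured parenthesis languages. arXiv:2609.37431, 2026.

[LD21] A. Lebedev and C. Deppe. Non-adaptive and adaptive two-sided search with fast objects. arXiv:2102.01188, 2021.

[MY23] A. Modanese and Y. Yoshida. Testing spreading behavior in networks with arbitrary topologies. arXiv:2309.05442, 2023.

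[NR21] Y. Nakar and D. Ron. Testing dynamic environments: Back to basics. In *Proceedings of ICALP*, 2021. arXiv:2105.00759.
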